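\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\opt}{^\star}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\tg}{\tilde{g}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{center}
{\Large Stochastic Tilted Bundle Methods:\\[2pt]
Minimax Rates from Noise at the Optimum, without Smoothness}
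\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the minimax rate of non-smooth stochastic convex optimization in terms of the noise at the optimum. For $L$-Lipschitz losses on a ball of radius $R$ in $\R^d$, with subgradient variance $\sigma^2$ at a minimizer, the optimal excess risk from $n\ge d$ samples is $\sigma R/\sqrt n+\sqrt d\,LR/n$, up to numerical constants and with no logarithmic factors. Stochastic proximal point methods and empirical risk minimizers can miss this rate by polynomial factors. We attain it in polynomial time from two subgradients per sample, by averaging the minimizers of a randomly tilted sum of two-line models. The guarantee resembles the classical one for subgradient methods, but only the $d$ largest subgradients enter it. The method extends to heavy-tailed Lipschitz constants and adapts to unknown $\sigma$ and $L$. We also show that, for estimating the minimizer of strongly convex losses, exact proximal steps can improve on every method using a bounded number of subgradients per sample by a factor of order $d$ in mean squared error.
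\end{abstract}

\section{Introduction}

In this paper, we ask how well one can solve the stochastic convex optimization problem
\begin{equation}\label{eqn:problem}
\text{minimize}~~F(x)=\E_P[f(x;S)]\qquad\text{subject to}~~x\in\X
\end{equation}
when the losses are non-smooth but their subgradients have little noise at a solution. Here $\X\subset\R^d$ is closed and convex, each $f(\cdot;s)$ is convex with a measurable subgradient selection $f'(x;s)$ on $\X$, and $F$ is finite with a minimizer $x\opt$. We observe independent samples $S_1,\dots,S_n$ from $P$.

The stochastic subgradient method, started within distance $R$ of $x\opt$ and run with stepsize $\alpha$ and subgradients $g_k$, has an average iterate satisfying
\begin{equation}\label{eqn:classical}
\E[F(\bar x_n)]-F(x\opt)\le\frac{R^2}{2\alpha n}+\frac{\alpha}{2n}\,\E\sum_{k=1}^n\norm{g_k}^2
\end{equation}
(see~\cite{NJLS09}). For $L$-Lipschitz losses this gives the rate $LR/\sqrt n$. The bound charges for every large subgradient, whether it reflects statistical noise or only a kink in the loss.

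Asi and Duchi~\cite{AD19} replace the linear approximation behind this method with more accurate models: a line truncated at a lower bound, a bundle of lines, or the loss itself, which yields the stochastic proximal point method. They show that with sufficiently accurate models the noise at $x\opt$ alone controls the iterates. They also obtain fast convergence, under growth conditions, on \emph{easy} problems, whose losses share a minimizer. Without growth conditions, their finite-sample bound on the objective is again of the form~\eqref{eqn:classical}. This leaves two questions. To what extent does the noise at the optimum determine the attainable risk? And how accurate a model does an optimal method need? We answer both under the following assumptions.

\begin{assumption}\label{ass:noise}
There is a measurable map $\xi$ with $\E[\xi(S)]=0$ and $\E\norm{\xi(S)}^2\le\sigma^2$ such that, for $P$-almost every $s$,
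\[
f(y;s)\ge f(x\opt;s)+\ip{\xi(s)}{y-x\opt}\quad\text{for all }y\in\X.
\]
\end{assumption}

\begin{assumption}\label{ass:lip}
We have $\norm{f'(x;s)}\le M(s)$ for all $x\in\X$, where $\norm{M(S)}_{L^p}\le L$ for some $p\in[2,\infty]$ and $L>0$.
\end{assumption}

To obtain $\xi$, take a selection of subgradients at $x\opt$ whose mean satisfies the first-order optimality condition, and subtract that mean. Thus the variance assumption of~\cite{AD19} implies Assumption~\ref{ass:noise}. The case $\sigma=0$ says exactly that $x\opt$ minimizes almost every loss over $\X$. Our results involve the effective variance
\begin{equation}\label{eqn:nu}
\nu_n^2:=\sigma^2+L^2\min\{1,d/n\}^{1-2/p},
\end{equation}
and they fall into three groups.

\begin{enumerate}[leftmargin=*]
\item In Section~\ref{sec:stability} we prove a pathwise stability inequality for a new family of model-based methods. It replaces the sum in~\eqref{eqn:classical} by a constant multiple of $n\sigma^2$ plus the $d$ largest squared subgradient norms. We deduce that the minimax excess risk is of order $R\nu_n/\sqrt n$. For $p=\infty$ this is
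\begin{equation}\label{eqn:rate}
\frac{\sigma R}{\sqrt n}+LR\min\Big\{\frac{1}{\sqrt n},\frac{\sqrt d}{n}\Big\}.
\end{equation}
Two subgradients per sample suffice, while the lower bound covers estimators that see each loss in full. On bounded domains the method needs no knowledge of $\sigma$, $L$, $p$ or $n$.
\item In Section~\ref{sec:easy} we specialize to easy problems. The truncated model, with one subgradient per sample, then has total excess loss $O(\sqrt d\,LR)$ over an infinite horizon. No growth condition or error bound is needed.
\item In Section~\ref{sec:strong} we consider strongly convex losses and squared distance to $x\opt$. Here exact models have a provable advantage over any bounded number of subgradients per sample, and we find its order once $n\ge L^2/\sigma^2$.
\end{enumerate}

These are results on statistical and oracle complexity. Our iterations take polynomial time, but they cost far more than a subgradient step, and our numerical constants are large. We do not know whether one subgradient per sample attains~\eqref{eqn:rate} for all $\sigma>0$.

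\subsection{Related work}

The rate $LR/\sqrt n$ is optimal when the noise may be as large as $L$~\cite{NY83}. For smooth losses, bounds in terms of the noise at the optimum are well developed~\cite{BM11,SST10,WS21}, and recent work gives instance-optimal versions~\cite{JP26}. Srebro, Sridharan, and Tewari~\cite{SST10} observe that dimension-free improvements of this kind fail without smoothness. The rate~\eqref{eqn:rate} gives the exact role of the dimension. Model-based stochastic methods are studied in~\cite{DR18,DD19,AD19}, with later work on acceleration and interpolation~\cite{CCD22} and on stepsize sensitivity~\cite{SGT26}. Hinder and Jiang~\cite{HJ26} study asymptotic rates for a fixed Lipschitz problem, whereas our bounds are uniform over the class.

Two known approaches give terms of order $d/n$ without smoothness. Carmon, Livni, and Yehudayoff~\cite{CLY24} bound the excess risk of empirical minimizers by $LR(d/n+1/\sqrt n)$ up to logarithms, using, as we do, the non-negativity of each loss minus its linearization at $x\opt$. Feldman's example~\cite{Fel16}, mixed with the zero loss, shows that an empirical minimizer can have excess risk of order $LR\,d/n$ even when $\sigma=0$. Second-order online methods~\cite{HAK07,EK16}, combined with the inequality $\ip{g_k-\xi(S_k)}{x_k-x\opt}\ge0$, give $\sigma R\sqrt{d/n}+dLR/n$ up to logarithms for bounded subgradients. Both terms exceed those in~\eqref{eqn:rate} by $\sqrt d$.

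The closest earlier result that we know comes from convex body chasing. Bubeck, Klartag, Lee, Li, and Sellke~\cite{BKLLS20} show that the Steiner points of $n$ nested convex bodies move a total distance $O(R\sqrt{d\log n})$. Applied to intersections of the losses' solution sets, this gives the rate $LR\sqrt{d\log n}/n$ when $\sigma=0$ and each loss is known in full. Regret bounds for online inverse linear optimization (see~\cite{STBO25}) also translate into bounds for easy problems. Our main contribution is the sharp rate for every noise level, together with a method that attains it from two subgradients per sample.

Several of our tools have precedents. An expected tilted minimizer is a smoothed form of following the perturbed leader~\cite{KV05,ALST14} and a relative of Sellke's functional Steiner point~\cite{Sel20}. Areces, Duchi, and Sommers~\cite{ADS26} use random tilts for the different goal of finding stationary points. Our comparison of shifted Gaussians is in the spirit of privacy-based analyses of online learning~\cite{AJLMT19}. Rank-one matrix updates along subgradients come from~\cite{HAK07}. Replacing their log-determinant potential by the trace of an inverse power, to avoid a factor $\log n$, is a device we recall from the inverse optimization literature, and we claim no novelty for it. The new step is Lemma~\ref{lem:step}, which shows that under a random tilt the kink of a two-line model pays for the instability that the kink creates.

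\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{v}_B^2=v^TBv$, $[t]_+=\max\{t,0\}$, and $x^{(j)}$ for the $j$th coordinate of $x$. We abbreviate $f_k=f(\cdot;S_k)$, $\xi_k=\xi(S_k)$, $\bar x_n=\frac1n\sum_{k=1}^nx_k$, and $r=\min\{d,n\}$. The letters $c,C$ denote positive numerical constants that may change between appearances.

\section{Methods}\label{sec:methods}

Fix $x_1\in\X$ and stepsizes $\alpha_1\ge\alpha_2\ge\dots>0$. At iteration $k$, a \emph{tilted bundle method} holds models $m_1,\dots,m_{k-1}$ of the past losses, a covariance matrix $A_k$, and a threshold $\tau_k$. Initially $A_1=0$ and $\tau_1=0$. Define
\[
V_k(u):=\frac{\norm{u-x_1}^2}{2\alpha_k}+\sum_{i<k}m_i(u),
\qquad
u_k(z):=\argmin_{u\in\X}\big\{V_k(u)-\ip zu\big\}.
\]
With $Z\sim\normal(0,A_k)$, the iteration has three steps.
\begin{enumerate}[leftmargin=*]
\item Set $x_k:=\E_Z[u_k(Z)]$. Draw $S_k$, let $g_k=f'(x_k;S_k)$, and form the line $\ell_k(u)=f_k(x_k)+\ip{g_k}{u-x_k}$.
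\item Set $y_k:=\E_Z[u_k(Z-20g_k)]$. Choose a second affine function $\tl_k$, with slope $\tg_k$, and let $m_k=\max\{\ell_k,\tl_k\}$.
\item Let $L_k=\max\{\norm{g_k},\norm{\tg_k}\}$ and $\delta_k=\tg_k-g_k$. Call the round \emph{large} if $L_k\ge\tau_k$ and \emph{small} otherwise, and update
\begin{equation}\label{eqn:cov}
(A_{k+1},\tau_{k+1}^2)=
\begin{cases}
\big(A_k+\frac{L_k^2}{d}I,\ \tau_k^2+\frac{L_k^2}{d}\big)&\text{in a large round,}\\[3pt]
\big(A_k+g_kg_k^T+\delta_k\delta_k^T,\ \tau_k^2\big)&\text{in a small round.}
\end{cases}
\end{equation}
\end{enumerate}
Both $x_k$ and $y_k$ lie in $\X$. We always have $A_k\succeq\tau_k^2I$, so $A_k\succ0$ in small rounds. We place two conditions on the second line.
\begin{enumerate}[label=(C.\roman*),leftmargin=*]
\item\label{cond:lower} It is a minorant: $\tl_k\le f_k$ on $\X$.
\item\label{cond:accurate} It is accurate at $y_k$, in the sense that $\tl_k(y_k)\ge f_k(x\opt)+\ip{\xi_k}{y_k-x\opt}$.
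\end{enumerate}
The method never uses $x\opt$ or $\xi_k$. Two models from~\cite{AD19} fit this description.

\paragraph{Two-line bundle models:}
Take $\tl_k(u)=f_k(y_k)+\ip{f'(y_k;S_k)}{u-y_k}$. Condition~\ref{cond:lower} is convexity. Condition~\ref{cond:accurate} follows from Assumption~\ref{ass:noise}, because $\tl_k(y_k)=f_k(y_k)$.

\paragraph{Truncated models:}
When $\inf_\X f_k$ is finite and known, take $\tl_k\equiv\inf_\X f_k$. This needs neither a second subgradient nor the point $y_k$. Condition~\ref{cond:lower} always holds, and~\ref{cond:accurate} holds when $\sigma=0$.

\paragraph{Computation:}
For both models, $L_k\le M(S_k)$. Evaluating $u_k(z)$ means minimizing a convex quadratic over $\X$ with $2(k-1)$ linear epigraph constraints. On a bounded domain, we may replace each expectation over $Z$ by an average of $n^2$ approximate solutions without changing the rate (Appendix~\ref{app:compute}). The constant-stepsize method therefore runs in polynomial time when $\X$ is, for example, a ball.

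\section{Stability and minimax rates}\label{sec:stability}

Accurate models alone do not give a good rate for the objective. The following familiar example has $\sigma=0$ and $d=2$, so the rate~\eqref{eqn:rate} is of order $1/n$.

\begin{example}[Slow proximal steps in the plane]\label{ex:wedge}
Let $a_\pm=(\sin\theta,\pm\cos\theta)$ with $\sin\theta=1/(2\sqrt n)$, and let $f(x;S)=|\ip{a_S}{x}|$ for a uniform sign $S$. Start at $x_1=(1,0)$, inside the wedge $K=\{x:\ip{a_\pm}{x}\ge0\}$. From $x\in K$, a proximal or truncated step of~\cite{AD19} with any stepsize moves to $x-ta_S$, where $0\le t\le\ip{a_S}{x}$. This point is in $K$ because $\ip{a_+}{a_-}\le0$.

On $K$ we have $F(x)=x^{(1)}\sin\theta$ and $\ip{a_S}{x}\le2x^{(1)}\sin\theta$. Each step thus multiplies the first coordinate by at least $1-\frac1{2n}$. Every convex combination of $x_1,\dots,x_{n+1}$ has excess risk at least $1/(4\sqrt n)$.
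\end{example}

\subsection{Stability of tilted bundle methods}

Let $\Lambda_n$ be the sum of the $d$ largest of the numbers $L_1^2,\dots,L_n^2$, or of all of them if $n\le d$. Our main theorem is deterministic. In it, the losses may be any convex functions, and $x\opt\in\X$ and the $\xi_k$ may be any point and vectors for which~\ref{cond:accurate} holds.

\begin{theorem}\label{thm:main}
Let a tilted bundle method satisfy Conditions~\ref{cond:lower}--\ref{cond:accurate} and use a constant stepsize $\alpha>0$. Then for every $n$,
\[
\sum_{k=1}^n\Big[f_k(x_k)-f_k(x\opt)+\ip{\xi_k}{x_k-x\opt}\Big]+\frac{\norm{x_{n+1}-x\opt}^2}{\alpha}
\le\frac{\norm{x_1-x\opt}^2}{\alpha}+10\alpha\sum_{k=1}^n\norm{\xi_k}^2+C\alpha\Lambda_n.
\]
\end{theorem}

However long the method runs, it pays for only $d$ of its subgradients. We record the stochastic consequence first and prove the theorem in Section~\ref{sec:proof-main}.

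\begin{corollary}\label{cor:risk}
Let Assumptions~\ref{ass:noise} and~\ref{ass:lip} hold. Use the two-line model or, if $\sigma=0$, the truncated model. Then for every $\alpha>0$ and $n\ge1$,
\[
\E[F(\bar x_n)]-F(x\opt)+\frac{\E\norm{x_{n+1}-x\opt}^2}{\alpha n}\le\frac{\norm{x_1-x\opt}^2}{\alpha n}+C\alpha\nu_n^2.
\]
\end{corollary}

\begin{proof}
The iterate $x_k$ is independent of $S_k$. It is square integrable, since $\norm{u_k(z)-x_1}\le\alpha(\norm z+\sum_{i<k}L_i)$ and $\tr A_k\le5\sum_{i<k}L_i^2$. The $k$th summand in Theorem~\ref{thm:main} therefore has mean $\E[F(x_k)]-F(x\opt)$. For $p<\infty$, the inequalities of H\"older and Jensen give
\begin{equation}\label{eqn:holder}
\E[\Lambda_n]\le r^{1-2/p}\,\E\Big[\Big(\sum_{k=1}^nM(S_k)^p\Big)^{2/p}\Big]\le nL^2(r/n)^{1-2/p}.
\end{equation}
The final bound is immediate for $p=\infty$. Take expectations in the theorem, divide by $n$, and use the convexity of $F$.
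\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

The proof has three lemmas. The first says that a shift of a Gaussian at most doubles the mean of a slowly varying non-negative function, up to an error of fourth order in the shift.

\begin{lemma}\label{lem:shift}
Let $Z\sim\normal(\mu,A)$ with $A\succ0$, let $v\in\R^d$, and set $s=\norm v_{A^{-1}}$. Let $w\ge0$ be measurable with $|w(z+tv)-w(z)|\le B(1+|t|)$ for all $z$ and $t$. Then
\[
\E[w(Z+v)]\le2\E[w(Z)]+CBs^4.
\]
\end{lemma}

\begin{proof}
The case $s=0$ is trivial, and for $s>1/5$ the claim follows from $w(Z+v)\le w(Z)+2B$. So assume $0<s\le1/5$.

The variable $N=\ip{A^{-1}v}{Z-\mu}/s$ is standard normal and independent of $Z'=Z-Nv/s$. Condition on $Z'$, and set $\omega(t)=w(Z'+tv/s)$ and $\bar\omega=\E[\omega(N)]$. Then $w(Z)=\omega(N)$ and $w(Z+v)=\omega(N+s)$. With the likelihood ratio $\rho=e^{sN-s^2/2}$,
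\[
\E[\omega(N+s)]-\bar\omega=\E[(\omega(N)-\bar\omega)(\rho-1)].
\]
We have $|\rho-1|\le\frac12+16|\rho-1|^5$, and $\E|\omega(N)-\bar\omega|\le2\bar\omega$ because $\omega\ge0$. The right side is thus at most
\[
\bar\omega+16\,\E\big[|\omega(N)-\bar\omega|\,|\rho-1|^5\big].
\]
Now $|\omega(N)-\bar\omega|\le B(|N|+2)/s$ and $|\rho-1|^5\le s^5(|N|+1)^5e^{|N|}$, so the last expectation is at most $CBs^4$. Averaging over $Z'$ completes the proof.
\end{proof}

We next introduce the potential. For a closed, $1/\alpha$-strongly convex function $V$ on $\X$ and for $Z\sim\normal(0,A)$, define
\[
V^*(z)=\max_{u\in\X}\{\ip zu-V(u)\},\qquad
\phi(\theta)=\E[V^*(Z+\theta)],\qquad
\Phi(V,A)=\phi(0).
\]
The gradient $\nabla V^*(z)$ is the maximizer, and both $V^*$ and $\phi$ are convex with $\alpha$-Lipschitz gradients. For $(V,A)=(V_k,A_k)$ we have $x_k=\nabla\phi(0)$ and $y_k=\nabla\phi(-20g_k)$. If $\ell$ is affine with slope $g$, then
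\begin{equation}\label{eqn:conj}
(V+\ell)^*(z)=V^*(z-g)-\ell(0).
\end{equation}

By Rademacher's theorem, $\nabla^2V^*$ exists almost everywhere and satisfies $0\preceq\nabla^2V^*\preceq\alpha I$; we set it to zero elsewhere. If $A\succ0$, then $\phi$ is smooth and $\nabla^2\phi(\theta)=\E[\nabla^2V^*(Z+\theta)]$. Apply Lemma~\ref{lem:shift} to $w=e^T(\nabla^2V^*)e$ for unit vectors $e$, with $B=\alpha$, shifting from $0$ to $\theta$ and from $\theta$ to $0$. With $H=\nabla^2\phi(0)$, this gives
\begin{equation}\label{eqn:hess}
\tfrac12H-C\alpha\norm\theta_{A^{-1}}^4I\ \preceq\ \nabla^2\phi(\theta)\ \preceq\ 2H+C\alpha\norm\theta_{A^{-1}}^4I
\quad\text{for all }\theta.
\end{equation}

The second lemma bounds the change in potential over one iteration.

\begin{lemma}\label{lem:step}
Let $\ell,\tl$ be any affine functions, with slopes $g,\tg$ of norm at most $L_0$. Set $\delta=\tg-g$, $m=\max\{\ell,\tl\}$, $x=\nabla\phi(0)$, and $y=\nabla\phi(-20g)$. Then
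\begin{equation}\label{eqn:step}
\Phi(V+m,A^+)-\Phi(V,A)\le-\frac12\ell(x)-\frac12\tl(y)-\frac{\norm{x-y}^2}{80\alpha}+C\alpha\varepsilon
\end{equation}
in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $A^+=A+(L_0^2/d)I$ and $\varepsilon=L_0^2$.
\item $A\succ0$, $A^+=A+gg^T+\delta\delta^T$, and $\varepsilon=L_0^2s^4$, where $s=\max\{\norm g_{A^{-1}},\norm\delta_{A^{-1}}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta\sim\normal(0,A^+-A)$ be independent of $Z$, so that $Z^+=Z+\zeta\sim\normal(0,A^+)$.

In case (a), use $m\ge\bar\ell:=(\ell+\tl)/2$, and let $\bar g$ be the slope of $\bar\ell$. By~\eqref{eqn:conj} and the smoothness of $\phi$,
\[
\Phi(V+m,A^+)\le\E[\phi(\zeta-\bar g)]-\bar\ell(0)\le\phi(0)-\bar\ell(x)+\alpha L_0^2.
\]
Since $\norm{x-y}\le20\alpha L_0$, inequality~\eqref{eqn:step} holds with $C=16$.

In case (b), take $\zeta=N_1g+N_2\delta$ for independent standard normals $N_1,N_2$, and write $a=g^THg$ and $b=\delta^TH\delta$. We apply~\eqref{eqn:hess} only at points, and in directions, of the form $t_1g+t_2\delta$ with $|t_1|+|t_2|\le C(1+|N_1|+|N_2|)$. Such a vector has Euclidean norm at most $2L_0(|t_1|+|t_2|)$ and $A^{-1}$-norm at most $s(|t_1|+|t_2|)$. Each application thus contributes an error with expectation at most $C\alpha\varepsilon$.

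Let $W=(V+\ell)^*-(V+\tl)^*$. Because $m$ dominates both lines,
\begin{equation}\label{eqn:split}
(V+m)^*\le\min\{(V+\ell)^*,(V+\tl)^*\}=(V+\ell)^*-[W]_+.
\end{equation}

\emph{The cost of the first line.} By~\eqref{eqn:conj}, Taylor's theorem, and the upper bound in~\eqref{eqn:hess},
\begin{align}
\E[(V+\ell)^*(Z^+)]&=\E[\phi(\zeta-g)]-\ell(0)\nonumber\\
&\le\phi(0)-\ell(x)+\E\norm{\zeta-g}_H^2+C\alpha\varepsilon
=\phi(0)-\ell(x)+2a+b+C\alpha\varepsilon.\label{eqn:cost}
\end{align}

\emph{The gain from the kink.} Let $\kappa=\tl-\ell$, an affine function with slope $\delta$. By~\eqref{eqn:conj} and the convexity of $V^*$,
\[
W(z)=V^*(z-g)-V^*(z-\tg)+\kappa(0)\ge\kappa\big(\nabla V^*(z-\tg)\big).
\]
The equality also shows that $W$ is $\alpha\norm\delta$-Lipschitz. Set $\theta_0=20(\delta-g)$ and $v=\tg+\theta_0=21\delta-19g$. Then $\norm v\le61L_0$ and $\norm v_{(A^+)^{-1}}\le40s$. Lemma~\ref{lem:shift}, applied to $Z^+$ and $[W]_+$ with $B=122\alpha L_0^2$, yields
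\[
\E[W(Z^+)]_+\ge\tfrac12\E[W(Z^++v)]-C\alpha\varepsilon
\ge\tfrac12\E\big[\kappa(\nabla\phi(\theta_0+\zeta))\big]-C\alpha\varepsilon.
\]
Here the left side is the mean of the positive part, and the last step integrates over $Z$ using that $\kappa$ is affine. Now decompose
\[
\kappa(\nabla\phi(\theta_0+\zeta))=\kappa(y)+\ip{\delta}{\nabla\phi(\theta_0)-\nabla\phi(-20g)}+\ip{\delta}{\nabla\phi(\theta_0+\zeta)-\nabla\phi(\theta_0)}.
\]
The second term is $\int_0^{20}\delta^T\nabla^2\phi(-20g+t\delta)\delta\,dt$, which is at least $10b-C\alpha\varepsilon$. The third is $\int_0^1\delta^T\nabla^2\phi(\theta_0+t\zeta)\zeta\,dt$. For $\Gamma\succeq0$ we have $\delta^T\Gamma\zeta\ge-\frac12(\delta^T\Gamma\delta+\zeta^T\Gamma\zeta)$, so the third term has expectation at least
\[
-b-\E\norm\zeta_H^2-C\alpha\varepsilon=-a-2b-C\alpha\varepsilon.
\]
It follows that
\begin{equation}\label{eqn:gain}
\E[W(Z^+)]_+\ge\tfrac12\kappa(y)+4b-\tfrac12a-C\alpha\varepsilon.
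\end{equation}

\emph{Combining the two.} Let $Q=\ip g{x-y}$, so that $\kappa(y)=\tl(y)-\ell(x)+Q$. Inequalities~\eqref{eqn:split}--\eqref{eqn:gain} give
\[
\Phi(V+m,A^+)-\Phi(V,A)\le-\tfrac12\ell(x)-\tfrac12\tl(y)-\tfrac12Q+\tfrac52a-3b+C\alpha\varepsilon.
\]
By~\eqref{eqn:hess}, $Q=\int_0^{20}g^T\nabla^2\phi(-tg)g\,dt\ge10a-C\alpha\varepsilon$, so $\frac52a\le\frac14Q+C\alpha\varepsilon$. Co-coercivity of $\nabla\phi$ gives $20Q\ge\norm{x-y}^2/\alpha$. As $b\ge0$, we obtain~\eqref{eqn:step}.
\end{proof}

Let $\varepsilon_k$ be the error in Lemma~\ref{lem:step} at iteration $k$. That is, $\varepsilon_k=L_k^2$ in large rounds and $\varepsilon_k=L_k^2s_k^4$ in small rounds, where $s_k=\max\{\norm{g_k}_{A_k^{-1}},\norm{\delta_k}_{A_k^{-1}}\}$. The third lemma sums these errors.

\begin{lemma}\label{lem:sum}
Under the update~\eqref{eqn:cov}, $\sum_{k=1}^n\varepsilon_k\le243\Lambda_n$.
\end{lemma}

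\begin{proof}
The large rounds contribute exactly $d\tau_{n+1}^2$. Let $T$ be the set of indices that define $\Lambda_n$. If every large round is in $T$, then $d\tau_{n+1}^2\le\Lambda_n$. Otherwise, let $j$ be the last large round outside $T$. Then $\tau_j^2\le L_j^2\le\Lambda_n/d$, and so
\[
d\tau_{n+1}^2\le d\tau_j^2+L_j^2+\Lambda_n\le3\Lambda_n.
\]

In a small round, let $v\in\{g_k,\delta_k\}$ attain $s_k$. Then $\norm v\le2\tau_k$, $s_k\le2$, and $A_{k+1}\succeq A_k+vv^T$. The Sherman--Morrison formula and the inequality $s_k^2\le\norm v\norm{A_k^{-1}v}$ give
\[
\tr A_k^{-1}-\tr A_{k+1}^{-1}\ge\frac{\norm{A_k^{-1}v}^2}{1+s_k^2}\ge\frac{s_k^4}{20\tau_k^2}.
\]
Hence $\varepsilon_k\le20\tau_k^4(\tr A_k^{-1}-\tr A_{k+1}^{-1})$.

Fix $t>0$ and consider the small rounds with $\tau_k^2\in(t/2,t]$. The trace $\tr A_k^{-1}$ is non-increasing and is at most $2d/t$ in the first of them, so together they contribute at most $40dt$. Summing over $t=2^{-i}\tau_{n+1}^2$, $i\ge0$, bounds the contribution of all small rounds by $80d\tau_{n+1}^2$. The total is at most $81d\tau_{n+1}^2\le243\Lambda_n$.
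\end{proof}

To prove the theorem, write $\Phi_k=\Phi(V_k,A_k)$, so that $\Phi_1=0$. Strong convexity gives
\[
V_{n+1}^*(z)\ge\ip z{x\opt}-V_{n+1}(x\opt)+\frac{\norm{u_{n+1}(z)-x\opt}^2}{2\alpha_{n+1}}.
\]
Average over $z\sim\normal(0,A_{n+1})$, apply Jensen's inequality, and use $m_k\le f_k$, which follows from~\ref{cond:lower}. We get
\begin{equation}\label{eqn:terminal}
\Phi_{n+1}\ge-\sum_{k=1}^nf_k(x\opt)+\frac{\norm{x_{n+1}-x\opt}^2-\norm{x_1-x\opt}^2}{2\alpha_{n+1}}.
\end{equation}
For a constant stepsize, $V_{k+1}=V_k+m_k$. Sum~\eqref{eqn:step} over $k$, apply Lemma~\ref{lem:sum} and~\eqref{eqn:terminal}, and multiply by two:
\begin{equation}\label{eqn:master}
\sum_{k=1}^n\Big[\ell_k(x_k)+\tl_k(y_k)+\frac{\norm{x_k-y_k}^2}{40\alpha}-2f_k(x\opt)\Big]+\frac{\norm{x_{n+1}-x\opt}^2}{\alpha}
\le\frac{\norm{x_1-x\opt}^2}{\alpha}+C\alpha\Lambda_n.
\end{equation}
We have $\ell_k(x_k)=f_k(x_k)$, while~\ref{cond:accurate} and Young's inequality give
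\begin{equation}\label{eqn:young}
\tl_k(y_k)+\frac{\norm{x_k-y_k}^2}{40\alpha}\ge f_k(x\opt)+\ip{\xi_k}{x_k-x\opt}-10\alpha\norm{\xi_k}^2.
\end{equation}
Substituting these into~\eqref{eqn:master} proves Theorem~\ref{thm:main}.\qed

\subsection{Minimax optimality}

Let $\X$ be the ball of radius $R$ centered at the origin, and define
\[
\mathfrak M_n:=\inf_{\hat x}\ \sup_{f,P}\ \big\{\E[F(\hat x)]-F(x\opt)\big\}.
\]
The supremum is over problems satisfying Assumptions~\ref{ass:noise} and~\ref{ass:lip}. The infimum is over randomized $\X$-valued estimators with complete access to $f_1,\dots,f_n$.

\begin{theorem}\label{thm:minimax}
For all $d,n\ge1$, $p\in[2,\infty]$, and $0\le\sigma\le L$,
\[
\frac1{16}\,\frac{R\nu_n}{\sqrt n}\le\mathfrak M_n\le C\,\frac{R\nu_n}{\sqrt n}.
\]
The two-line method with $x_1=0$ and $\alpha=R/(\nu_n\sqrt n)$ attains the upper bound.
\end{theorem}

The upper bound is Corollary~\ref{cor:risk}. The lower bound uses standard constructions, which we give in Appendix~\ref{app:minimax}.

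For $p=\infty$ and $\epsilon\le cLR$, the theorem says that the number of samples needed for excess risk $\epsilon$ is of order
\[
\frac{\sigma^2R^2}{\epsilon^2}+\min\Big\{\frac{L^2R^2}{\epsilon^2},\frac{\sqrt d\,LR}{\epsilon}\Big\}.
\]
Once $n\ge dL^2/\sigma^2$, the minimax risk is of the same order as for linear losses with variance $\sigma^2$. At no sample size can a more accurate model improve on two lines by more than a constant factor.

\subsection{Adaptivity}

On a bounded domain, the method can choose its own stepsizes. Following the approach of~\cite{REGK14,OP18}, we increase the regularization in proportion to the observed instability. If $\X$ has diameter at most $D$, set
\begin{equation}\label{eqn:adaptive}
\gamma_k:=\big[\Phi(V_k+m_k,A_{k+1})-\Phi(V_k,A_k)+f_k(x_k)\big]_+,
\qquad
\frac1{\alpha_{k+1}}:=\frac1{\alpha_k}+\frac{\gamma_k}{D^2}.
\end{equation}

\begin{proposition}\label{prop:adaptive}
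Let Assumptions~\ref{ass:noise} and~\ref{ass:lip} hold. For any $\alpha_1>0$, the two-line method with stepsizes~\eqref{eqn:adaptive} satisfies, for every $n$,
\[
\E[F(\bar x_n)]-F(x\opt)\le\frac{2D^2}{\alpha_1n}+C\,\frac{D\nu_n}{\sqrt n}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:adaptive}. The bound only improves as $\alpha_1$ grows, so the initial stepsize cannot be too large. For any $\alpha_1\ge D/L$, a single run attains the rate of Theorem~\ref{thm:minimax} for all $n$, $\sigma$ and $p$.

\section{Easy problems without growth conditions}\label{sec:easy}

When the losses share a minimizer, the noise terms in Theorem~\ref{thm:main} vanish, and the right side stays bounded as $n$ grows.

\begin{corollary}\label{cor:easy}
Let $f_1,f_2,\dots$ be any convex losses with subgradients bounded by $L$ and a common minimizer $x\opt$ over $\X$, and let $\norm{x_1-x\opt}\le R$. With the truncated or the two-line model and any constant stepsize $\alpha>0$,
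\[
\sum_{k=1}^\infty\big[f_k(x_k)-f_k(x\opt)\big]\le\frac{R^2}{\alpha}+C\alpha dL^2.
\]
For $\alpha=R/(L\sqrt d)$, the sum is at most $C\sqrt d\,LR$.
\end{corollary}

\begin{proof}
Take $\xi_k=0$ in Theorem~\ref{thm:main} and use $\Lambda_n\le dL^2$.
\end{proof}

For independent samples, taking expectations shows that $\sum_k[F(x_k)-F(x\opt)]$ is finite with probability one, whatever the stepsize. Theorem~\ref{thm:minimax} shows that the factor $\sqrt d$ is necessary.

\begin{example}[Convex feasibility]
Let $K_1,K_2,\dots$ be closed convex sets with a common point within distance $R$ of $x_1$, and let $f_k=\dist(\cdot,K_k)$. One projection onto $K_k$ determines the truncated model, and Corollary~\ref{cor:easy} gives
\[
\sum_{k=1}^\infty\dist(x_k,K_k)\le C\sqrt d\,R.
\]
The sets may be infinite in number, may meet at arbitrarily small angles, and may arrive in any order. Successive projections bound the sum of \emph{squared} distances. As in Example~\ref{ex:wedge}, their sum of distances over $n$ steps can be of order $\sqrt n$ even in the plane.
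\end{example}

\section{Strong convexity and the value of exact models}\label{sec:strong}

We turn finally to problems with curvature. Restarting, as in~\cite{HK14}, converts Corollary~\ref{cor:risk} into a faster rate. In epoch $j=1,2,\dots$, run the two-line method for $2^j$ iterations with stepsize $32/(\lambda2^j)$, starting from the previous epoch's average. Let $\hat x_n$ be the output of the last epoch completed within $n$ samples, with $\hat x_1=x_1$.

\begin{proposition}\label{prop:restart}
Let Assumptions~\ref{ass:noise} and~\ref{ass:lip} hold with $p=\infty$, and suppose that $F(x)-F(x\opt)\ge\frac\lambda2\norm{x-x\opt}^2$ on $\X$. Then
\[
\frac\lambda2\E\norm{\hat x_n-x\opt}^2\le\E[F(\hat x_n)]-F(x\opt)\le C\Big(\frac{\sigma^2}{\lambda n}+\frac{\min\{d,n\}L^2}{\lambda n^2}\Big).
\]
\end{proposition}

We prove this in Appendix~\ref{app:restart}. When each loss is strongly convex, the bound of~\cite{AD19} on $\E\norm{x_n-x\opt}^2$ for the proximal point method has no term involving $L$. The next theorem shows that methods with a bounded number of subgradients per sample cannot avoid such a term.

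A \emph{$q$-query method} sees each of the $n$ samples only through at most $q$ evaluations of $(f(x;S_k),f'(x;S_k))$. It may be randomized, may query the samples adaptively in any order, and has unlimited memory and computation.

\begin{theorem}\label{thm:separation}
Let $\X$ be the ball of radius $L/(2\lambda)$ centered at the origin, and let $0<\sigma\le L/2$. Consider the problems that satisfy Assumptions~\ref{ass:noise} and~\ref{ass:lip} with $p=\infty$ and whose losses are all $\lambda$-strongly convex.
\begin{enumerate}[label=(\alph*)]
\item On each such problem, the proximal point iteration
\[
x_{k+1}=\argmin_{x\in\X}\Big\{f_k(x)+\frac{\lambda(k-1)}2\norm{x-x_k}^2\Big\}
\]
satisfies $\E\norm{x_{n+1}-x\opt}^2\le\sigma^2/(\lambda^2n)$.
\item For each $q$-query method $\hat x$, there is such a problem on which
\[
\E\norm{\hat x-x\opt}^2\ge c\Big(\frac{\sigma^2}{\lambda^2n}+\frac{\min\{d,n\}\min\{L^2,n\sigma^2\}}{q^2\lambda^2n^2}\Big).
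\]
\end{enumerate}
\end{theorem}

Part (a) is a form of the known proximal point guarantee, included for comparison. Appendix~\ref{app:separation} proves both parts.

For fixed $q\ge2$ and $n\ge L^2/\sigma^2$, part (b) matches Proposition~\ref{prop:restart}, so the restarted two-line method is optimal among $q$-query methods. At $n=L^2/\sigma^2\ge d$, every such method has worst-case mean squared error at least $cd/q^2$ times that of the proximal point method.

\appendix

\section{Proofs of the lower bounds}

\subsection{Proof of the lower bound in Theorem~\ref{thm:minimax}}\label{app:minimax}

We treat the two terms of $\nu_n$ separately.

For the noise term, let $f(x;S)=\sigma Sx^{(1)}$, where $S\in\{\pm1\}$ has mean $v\mu$ for $v\in\{\pm1\}$ and $\mu=1/(4\sqrt n)$. The assumptions hold with $x\opt=-vRe_1$ and $\xi=\sigma(S-v\mu)e_1$. The excess risk at $x$ is $\sigma\mu(R+vx^{(1)})$, so the two excess risks sum to $2\sigma\mu R$ at every $x\in\X$. The Kullback--Leibler divergence between the two laws of $(S_1,\dots,S_n)$ is $n\mu\log\frac{1+\mu}{1-\mu}\le3n\mu^2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence
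\begin{equation}\label{eqn:lb1}
\mathfrak M_n\ge\frac{\sigma\mu R}{2}=\frac{\sigma R}{8\sqrt n}.
\end{equation}

For the second term, draw $v$ uniformly from $\{\pm1\}^r$ and set $G=L(2n/r)^{1/p}$. For each $j\le r$, let the loss be $G|x^{(j)}-v_jR/\sqrt r|$ with probability $1/(2n)$, and let it be zero with the remaining probability. The losses share a minimizer in $\X$, so Assumption~\ref{ass:noise} holds with $\xi=0$. Assumption~\ref{ass:lip} holds by the choice of $G$.

Each index $j$ is absent from the sample with probability at least $1/2$. In that event $v_j$ is independent of the data, and the conditional mean of $|\hat x^{(j)}-v_jR/\sqrt r|$ is at least $R/\sqrt r$. Therefore
\begin{equation}\label{eqn:lb2}
\mathfrak M_n\ge r\cdot\frac12\cdot\frac G{2n}\cdot\frac R{\sqrt r}\ge\frac{LR}{4\sqrt n}\Big(\frac rn\Big)^{1/2-1/p}.
\end{equation}
Averaging~\eqref{eqn:lb1} and~\eqref{eqn:lb2} gives the claim.

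\subsection{Proof of Theorem~\ref{thm:separation}}\label{app:separation}

For part (a), let $\Delta_k=x_k-x\opt$, and extend $f_k$ by $+\infty$ outside $\X$. Then $\xi_k$ is a subgradient at $x\opt$, and $\lambda(k-1)(x_k-x_{k+1})$ is a subgradient at $x_{k+1}$. Strong monotonicity gives
\[
k\norm{\Delta_{k+1}}^2\le\ip{(k-1)\Delta_k-\xi_k/\lambda}{\Delta_{k+1}}.
\]
Thus $k\norm{\Delta_{k+1}}\le\norm{(k-1)\Delta_k-\xi_k/\lambda}$. Squaring and taking expectations yields $k^2\E\norm{\Delta_{k+1}}^2\le(k-1)^2\E\norm{\Delta_k}^2+\sigma^2/\lambda^2$, and summing over $k$ proves (a).

For part (b), it suffices to obtain each term separately. For the first, add $\frac\lambda2\norm x^2$ to the linear losses of Appendix~\ref{app:minimax}. The two minimizers are $\pm(\sigma\mu/\lambda)e_1$, and the same total variation bound gives mean squared error at least $\sigma^2/(32\lambda^2n)$.

For the second, we place a classical hard function~\cite{NY83} in a few of the samples, and bound the information per query by the string-guessing argument of~\cite{BGP17}. Let $G=\min\{L/2,\sigma\sqrt n\}$ and $\pi=r/(4qn)$. For $v$ uniform on $\{\pm1\}^r$, define
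\[
f_k(x)=\frac\lambda2\norm x^2+B_kG\max_{j\le r}v_jx^{(j)},
\]
where the $B_k$ are independent Bernoulli variables with mean $\pi$. The subgradients have norm at most $L$ on $\X$. Padding $v$ with zeros, the minimizer is $x\opt=-\pi Gv/(\lambda r)\in\X$, because $v/r$ is a subgradient of the maximum there. Assumption~\ref{ass:noise} holds with $\xi_k=(B_k-\pi)Gv/r$, since
\[
\E\norm{\xi_k}^2\le\frac{\pi G^2}{r}=\frac{G^2}{4qn}\le\sigma^2.
\]

Reveal all the $B_k$ to the method. Queries to samples with $B_k=0$ carry no information about $v$. To answer any other query $x$, scan the indices $j\le r$ in decreasing order of $|x^{(j)}|$, breaking ties by index. Reveal each $v_j$ in turn, and stop at the first $j$ with $v_j=\sign(x^{(j)})$, where $\sign(0)=1$. This index attains the maximum, and we use it to select the subgradient. If the scan does not stop, all of $v$ is revealed and we use the smallest maximizing index. In both cases the revealed signs determine the answer.

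Each newly revealed sign stops the scan with conditional probability $1/2$, so a query reveals at most two new signs in expectation. There are at most $q\sum_kB_k$ such queries, so the expected number of revealed signs is at most $2q\pi n=r/2$. The other signs remain uniform given everything revealed. Consequently
\[
\E\norm{\hat x-x\opt}^2\ge\frac r2\Big(\frac{\pi G}{\lambda r}\Big)^2=\frac{rG^2}{32q^2\lambda^2n^2},
\]
which gives the second term.

\section{Proofs of the remaining upper bounds}

\subsection{Proof of Proposition~\ref{prop:adaptive}}\label{app:adaptive}

The stepsizes are non-increasing, so $V_{k+1}\ge V_k+m_k$ and $\Phi_{k+1}-\Phi_k\le\gamma_k-f_k(x_k)$. Summing and using~\eqref{eqn:terminal} gives
\begin{equation}\label{eqn:adaptive-regret}
\sum_{k=1}^n[f_k(x_k)-f_k(x\opt)]\le\frac{D^2}{2\alpha_{n+1}}+\sum_{k=1}^n\gamma_k=\frac{D^2}{2\alpha_1}+\frac32\sum_{k=1}^n\gamma_k.
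\end{equation}
Define $h_k=f_k(x_k)-f_k(x\opt)-\ip{\xi_k}{x_k-x\opt}\ge0$. We bound $\gamma_k$ in two ways. First, Lemma~\ref{lem:step} and~\eqref{eqn:young}, both with stepsize $\alpha_k$, give
\[
\gamma_k\le\tfrac12h_k+\alpha_kw_k,\qquad w_k:=5\norm{\xi_k}^2+C\varepsilon_k.
\]
Second, let $\phi$ correspond to $(V_k,A_k)$, and let $\zeta\sim\normal(0,A_{k+1}-A_k)$, so that $\E\norm\zeta^2\le5L_k^2$. Since $m_k\ge\ell_k$ and $\nabla\phi$ takes values in $\X$,
\[
\gamma_k\le\E_\zeta\big[\phi(\zeta-g_k)-\phi(0)-\ip{x_k}{\zeta-g_k}\big]\le D\,\E_\zeta\norm{\zeta-g_k}\le3DL_k.
\]

Let $\beta_k=[\gamma_k-h_k/2]_+$ and $T_k=\sum_{i\le k}\beta_i$. For $k\le n$ we have $\beta_k\le\min\{\alpha_kw_k,3D\sqrt{\Lambda_n}\}$, and~\eqref{eqn:adaptive} gives $\alpha_kT_{k-1}\le D^2$. Hence
\[
T_n^2=\sum_{k=1}^n(2T_{k-1}\beta_k+\beta_k^2)\le2D^2\sum_{k=1}^nw_k+3D\sqrt{\Lambda_n}\,T_n.
\]
By Lemma~\ref{lem:sum}, $T_n\le CD(\sum_k\norm{\xi_k}^2+\Lambda_n)^{1/2}$. Jensen's inequality and~\eqref{eqn:holder} then give $\E[T_n]\le CD\nu_n\sqrt n$.

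Both $h_k$ and $f_k(x_k)-f_k(x\opt)$ have mean $\E[F(x_k)]-F(x\opt)$. Substitute $\gamma_k\le h_k/2+\beta_k$ into~\eqref{eqn:adaptive-regret} and take expectations to obtain
\[
\frac14\sum_{k=1}^n\big(\E[F(x_k)]-F(x\opt)\big)\le\frac{D^2}{2\alpha_1}+\frac32\E[T_n].
\]
The convexity of $F$ completes the proof.

\subsection{Proof of Proposition~\ref{prop:restart}}\label{app:restart}

Let $E_j$ be the expected excess risk after epoch $j$, and let $e_j=\nu_{2^j}^2/(\lambda2^j)$, so that $e_{j-1}\le4e_j$. Lipschitz continuity and quadratic growth give $E_0\le2L^2/\lambda\le2e_0$.

The starting point of epoch $j$ has mean squared distance at most $2E_{j-1}/\lambda$ from $x\opt$. Corollary~\ref{cor:risk}, applied conditionally on the earlier epochs, gives
\[
E_j\le\frac{E_{j-1}}{16}+Ce_j.
\]
By induction, $E_j\le\max\{2,2C\}e_j$. The last completed epoch $J$ has $n/4<2^J\le n$, and so $e_J\le16\nu_n^2/(\lambda n)$.

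\subsection{Approximate computation of the iterates}\label{app:compute}

Let $\X$ have diameter at most $D$. Suppose the two-line method builds its lines at points $\hat x_k,\hat y_k\in\X$ in place of $x_k,y_k$. Assume that $\hat x_k$ is computed before $S_k$ is drawn, and that each point has expected distance at most $\iota$ from its target, conditionally on everything before its computation.

Inequality~\eqref{eqn:master} still holds, because its proof uses only that $\ell_k$ and $\tl_k$ are affine minorants and that $y_k$ is defined from the slope of $\ell_k$. Assumption~\ref{ass:lip} gives
\[
\ell_k(x_k)\ge f_k(\hat x_k)-M(S_k)\norm{\hat x_k-x_k},
\qquad
\tl_k(y_k)\ge f_k(y_k)-2M(S_k)\norm{\hat y_k-y_k}.
\]
The excess risk bound of Corollary~\ref{cor:risk} therefore holds for the average of the $\hat x_k$ with an additional term $3L\iota$. For the truncated model only the first error occurs.

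An average of $n^2$ independent tilted minimizers, each computed as a feasible point within distance $D/n$ of the exact one, achieves $\iota=2D/n$. Since $\nu_n\ge L/\sqrt n$, the additional term is at most $6D\nu_n/\sqrt n$.

\end{document}
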